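\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mypara}[1]{\vspace{0.5em}\noindent\textbf{#1.}}

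\begin{document}

\title{Exact Hardness Boundaries for Conditional Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional two-sample testing asks whether a response has the same law given the covariates in two populations. Lee, Cha and Kim proved that, for continuous covariates and an unrestricted null hypothesis, no valid test has power above its level against any alternative. We determine exactly how much of this hardness survives an arbitrary assumption on the two covariate distributions. Our main theorem is a necessary and sufficient condition for a given alternative to be untestable at every sample size. For overlap conditions, moment bounds and error bounds on a density ratio estimate, the condition has a closed form: an alternative is untestable if and only if its \emph{joint} density ratio satisfies the constraint imposed on the \emph{covariate} density ratio. Under these constraints, we also find the sample size needed to detect each remaining alternative, up to constants that depend only on the error probabilities. Finally, for two broad families of assumptions, one finite-sample valid test attains the optimal type~II error exponent at every alternative with continuous covariates.
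\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem Setup}

Checking for covariate shift, or comparing two groups after adjustment for confounders, requires a test of the equality of two conditional distributions. \citet[Theorem~1]{lee2024} showed that such a test cannot be both valid and powerful unless the null hypothesis is restricted. A natural way to restrict it is to assume something about the covariates, for instance that the populations overlap or that their density ratio is approximately known. This paper identifies the alternatives that become detectable under any assumption of this kind.

Let $\cX$ and $\cY$ be standard Borel spaces and let $\cV=\cX\times\cY$. The data are two independent samples
\begin{align*}
V_i^{(j)}=(X_i^{(j)},Y_i^{(j)})\overset{\mathrm{i.i.d.}}{\sim}P^{(j)},\qquad i=1,\ldots,n_j,\quad j=1,2,
\end{align*}
with fixed sizes. Put $n=n_1+n_2$ and $n_{\min}=\min(n_1,n_2)$. We call $P=(P^{(1)},P^{(2)})$ a \emph{pair} and $P_X=(P_X^{(1)},P_X^{(2)})$ its \emph{covariate pair}. For a covariate pair $M$ and a Markov kernel $K$ from $\cX$ to $\cY$, write $M\otimes K=(M^{(1)}\otimes K,M^{(2)}\otimes K)$. Pairs of this form are \emph{null}, and all other pairs are \emph{alternatives}.

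An assumption on the covariates is a nonempty class $\cM$ of covariate pairs. It leads to the hypothesis
\begin{align*}
H_0:\ P\in\cP_0(\cM):=\{M\otimes K:\ M\in\cM,\ K\text{ a Markov kernel}\}.
\end{align*}
A test is a measurable function $\phi$ of the two samples with values in $[0,1]$, interpreted as a probability of rejection.

\begin{definition}[Untestable pair]
A pair $P$ is \emph{untestable against} a class $\mathcal N$ of pairs if
\begin{align*}
\mE_P(\phi)\le\sup_{Q\in\mathcal N}\mE_Q(\phi)\qquad\text{for all $n_1,n_2$ and all tests $\phi$.}
\end{align*}
We write $\cU(\cM)$ for the set of pairs that are untestable against $\cP_0(\cM)$.
\end{definition}

Thus no test of level $\alpha$ has power above $\alpha$ at an untestable pair. The set of untestable pairs grows with $\mathcal N$, and it is closed in total variation (TV). In this language, the theorem of \citet{lee2024} says that every pair with Lebesgue densities is untestable against the null pairs with Lebesgue densities. Their statement also allows a common bound on the supports, and the two covariate distributions in a pair are taken to be mutually absolutely continuous.

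\subsection{An Overview of the Results}

Our first result, Theorem~\ref{thm:main}, characterizes $\cU(\cM)$ for every class $\cM$. It assumes no convexity, compactness, smoothness or domination. The theorem shows that the data can count against a candidate $M\in\cM$ in only two ways. Either the covariates alone contradict $M$, or there is a region of $\cX$ on which $(X,Y)$ predicts the group better than $X$ could under $M$. The theorem of \citet{lee2024} follows in a stronger form, in which the density ratio is confined to one explicit sequence of smooth functions. Requiring the null conditional laws to be Gaussian does not move the boundary.

We then compute the boundary. Theorem~\ref{thm:convex} treats convex constraints on the density ratio. For example, suppose the covariate ratio is assumed to lie in $[1/\Gamma,\Gamma]$. Then an alternative with continuous covariates is untestable exactly when
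\begin{align*}
\Gamma^{-1}P^{(2)}\le P^{(1)}\le\Gamma P^{(2)},
\end{align*}
and it remains untestable if $P_X^{(2)}$ is revealed. Theorem~\ref{thm:law} treats arbitrary constraints on the law of the density ratio, for which the boundary is given by the convex order.

Our last results quantify the power beyond the boundary. Under a convex constraint, Theorem~\ref{thm:finite} bounds the best attainable power from above and below at every $(n_1,n_2)$, using the Hellinger distance to the untestable set. Theorem~\ref{thm:exponent} shows that the best type~II error exponent is a Kullback--Leibler distance to that set, and gives a test that attains it without knowing the alternative.

\subsection{Literature Review}

The closest result is Theorem~1 of \citet{lee2024}, which is derived from the hardness theorem of \citet{shah2020} for conditional independence. Other proofs and extensions appear in \citet{neykov2021}, \citet{kim2022} and \citet[Theorem~13.3]{angelopoulos2024}. The idea that a continuous covariate can conceal a further variable at fine scales comes from this line of work, and our examples use it. More recently, \citet{boeken2026} proved impossibility for finite-precision tests and \citet{sutherland2026} for tests with pointwise asymptotic level. Sutherland also constructs particular alternatives that are untestable against nulls with bounded densities. The step-function approximation in her Lemma~4.2 has a counterpart in our proof of Theorem~\ref{thm:main}. To our knowledge, the set of all untestable alternatives has not previously been identified under overlap, under a moment bound, or under a general assumption on the covariates.

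Abstract criteria for testability go back to \citet{kraft1955} and \citet{lecam1960}, and \citet{larsson2026} give a version without domination. These criteria involve closures of classes of product measures. Our contribution is to evaluate the relevant closure for $\cP_0(\cM)$. On the positive side, valid tests are available when the density ratio is known or estimated with sufficiently small error \citep{candes2018,berrett2020,hu2024,lee2024}. That overlap limits how well two groups can be distinguished was emphasized by \citet{damour2021}, and related reasoning about hidden confounders goes back to \citet{cornfield1959}. Such bounds correspond to the easier direction of Theorem~\ref{thm:convex}.

Our tools are classical. The criterion in Theorem~\ref{thm:main} localizes the comparison of experiments of \citet{blackwell1953} and \citet{lecam1964}. Once the untestable set is known, Theorem~\ref{thm:finite} follows by the method of \citet{birge1984} and \citet{lecam1986} for convex hypotheses. The test in Theorem~\ref{thm:exponent} is the multinomial test of \citet{hoeffding1965}, applied on refining partitions as in \citet{tusnady1977}.

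\section{Hardness Result}\label{sec:hardness}

We first need a way to measure how well the two groups can be told apart on a region of the covariate space. For a pair $P$, define
\begin{align*}
\bar P=\tfrac12(P^{(1)}+P^{(2)}),\qquad e_P=\frac{dP^{(1)}}{d(P^{(1)}+P^{(2)})},\qquad P^{[m]}=(P^{(1)})^{\otimes m}\otimes(P^{(2)})^{\otimes m}.
\end{align*}
We use the same notation for covariate pairs. Note that $e_{P_X}=\mE_{\bar P}(e_P\mid X)$, and that $P$ is null if and only if $e_P=e_{P_X}$ holds $\bar P$-almost surely.

Let $\cC$ be the class of convex functions on $[0,1]$ of the form
\begin{align}\label{eq:f}
f(u)=\max_{1\le l\le k}\{a_lu+b_l(1-u)\},\qquad k\in\mathbb N,\quad a_l,b_l\in[-1,1].
\end{align}
For measurable $A\subseteq\cX$ and $f\in\cC$, set
\begin{align*}
D_P(A,f)=\int_{A\times\cY}f(e_P)\,d\bar P,\qquad D_M(A,f)=\int_Af(e_M)\,d\bar M.
\end{align*}
Suppose that action $l$ pays $a_l$ for an observation from the first group and $b_l$ for one from the second. Then $D_P(A,f)$ is the best expected payoff collected on $A$ after seeing $(X,Y)$. Likewise, $D_M(A,f)$ is the best payoff after seeing only $X$, when the covariate pair is $M$.

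Fix finite measurable partitions $\Pi_0=\{\cX\},\Pi_1,\Pi_2,\ldots$, each refining the previous one, that together generate the $\sigma$-field of $\cX$. Dyadic partitions of a cube are an example. The \emph{local deficiency} of $M$ relative to $P$ is
\begin{align*}
\delta_h(M,P)=\sum_{A\in\Pi_h}\ \sup_{f\in\cC}\{D_P(A,f)-D_M(A,f)\}.
\end{align*}
It is nonnegative because $0\in\cC$. Finally, we call $\cM$ \emph{uniformly integrable} if all the measures $M^{(j)}$, $M\in\cM$, have densities with respect to one probability measure and these densities are uniformly integrable. This holds, for instance, for uniformly bounded densities on a cube.

\begin{theorem}\label{thm:main}
Let $\cM$ be any nonempty class of covariate pairs and let $P$ be any pair. The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $P\in\cU(\cM)$.
\item For all $h\ge0$, $m\ge1$, $\varepsilon>0$ and measurable $B\subseteq\cX^{2m}$, some $M\in\cM$ satisfies
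\begin{align*}
\delta_h(M,P)\le\varepsilon\qquad\text{and}\qquad M^{[m]}(B)\le P_X^{[m]}(B)+\varepsilon.
\end{align*}
\end{enumerate}
If $\cM$ is uniformly integrable, they are also equivalent to the following statement.
\begin{enumerate}[label=(\alph*),start=3]
\item $\inf_{M\in\cM}\delta_h(M,P)=0$ for every $h\ge0$.
\end{enumerate}
If (a) fails, there are constants $c_1,c_2>0$ and, for all sample sizes, a test $\phi$ with
\begin{align}\label{eq:exp}
\sup_{Q\in\cP_0(\cM)}\mE_Q(\phi)+\mE_P(1-\phi)\le c_1\exp(-c_2n_{\min}).
\end{align}
If (a) holds and $\bar P\ll\bar P_X\otimes\nu$ for a $\sigma$-finite measure $\nu$ on $\cY$, then $P$ is untestable even against the pairs $M\otimes K$ with $M\in\cM$ and $K(x,\cdot)\ll\nu$ for all $x$.
\end{theorem}

The unknown kernel $K$ does not appear in (b) or (c), and the response enters only through the single-observation payoffs $D_P(A,f)$. The covariate event $B$ cannot be dropped in general. To see this, take dyadic partitions of $[0,1]$, let $\cM$ consist of the pairs concentrated on the rationals, and let $P^{(1)}=P^{(2)}$ have a uniform covariate. Then (c) holds, but one irrational observation refutes the null.

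As a first application, the hardness is still total under a severe restriction on the density ratio.

\begin{corollary}\label{cor:sine}
Let $\cX$ be a Borel subset of $\mathbb R^d$. Let $\cM$ consist of the covariate pairs with Lebesgue densities whose density ratio is a constant multiple of $\exp\{k\sin(kx_1)\}$ for some $k\in\mathbb N$. Then every pair whose covariate distributions have Lebesgue densities belongs to $\cU(\cM)$.
\end{corollary}

Take $\cX$ and $\cY$ to be cubes or whole Euclidean spaces, and apply the last assertion of Theorem~\ref{thm:main} with $\nu$ equal to Lebesgue measure. Corollary~\ref{cor:sine} then implies Theorem~1 of \citet{lee2024}, including its support and absolute continuity requirements. The next corollary shows that many assumptions on the shape of the conditional law leave the boundary unchanged.

\begin{corollary}\label{cor:shape}
Suppose $\bar M$ is atomless for every $M\in\cM$, and let $\nu$ be $\sigma$-finite. Let $\mathcal K$ be a set of distributions dominated by $\nu$ whose finite mixtures are TV-dense among all distributions dominated by $\nu$. If $P\in\cU(\cM)$ and $\bar P\ll\bar P_X\otimes\nu$, then $P$ is untestable against
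\begin{align*}
\{M\otimes K:\ M\in\cM,\ K(x,\cdot)\in\mathcal K\text{ for all }x\}.
\end{align*}
\end{corollary}

For a Euclidean response, $\mathcal K$ may be the family of all nondegenerate Gaussian distributions.

\section{Hardness under Density Ratio Constraints}\label{sec:ratio}

\subsection{Convex Constraints and Examples}

In this subsection, we compute the untestable set under the usual quantitative assumptions on the density ratio. When $P^{(1)}\ll P^{(2)}$, write $r_{XY}=dP^{(1)}/dP^{(2)}$ and $r_X=dP_X^{(1)}/dP_X^{(2)}$.

\begin{assumption}\label{ass:F}
The function $F:\cX\times[0,\infty)\to[0,\infty]$ has the form
\begin{align*}
F(x,r)=\sup_{i\in\mathbb N}\{a_i(x)r+b_i(x)\},
\end{align*}
where each $a_i$ and $b_i$ is bounded and measurable, $a_1=b_1=0$, and $\sup_ia_i(x)=\infty$ for every $x$.
\end{assumption}

This is a convenient way of requiring that $F$ be measurable in $x$ and nonnegative, convex, lower semicontinuous and superlinear in $r$. Fix $C\in[0,\infty)$ such that the class
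\begin{align*}
\cM_F=\Big\{M:\ M^{(1)}\ll M^{(2)},\ \int F\Big(x,\frac{dM^{(1)}}{dM^{(2)}}(x)\Big)\,dM^{(2)}(x)\le C\Big\}
\end{align*}
is nonempty. For a pair $P$, define
\begin{align*}
J(P)=\mE_{P^{(2)}}\big[F\{X,r_{XY}(X,Y)\}\big]\quad\text{if }P^{(1)}\ll P^{(2)},\qquad J(P)=\infty\quad\text{otherwise}.
\end{align*}

\begin{theorem}\label{thm:convex}
Suppose Assumption~\ref{ass:F} holds and $\bar P_X$ is atomless. Then
\begin{align*}
P\in\cU(\cM_F)\quad\Longleftrightarrow\quad J(P)\le C.
\end{align*}
In that case we also have $P\in\cU(\cM')$, where $\cM'$ consists of those $M\in\cM_F$ for which $M^{(2)}=P_X^{(2)}$ and $M^{(1)}$ has the same null sets as $P_X^{(1)}$.
\end{theorem}

Consequently, among pairs with atomless covariates, a test is valid for the conditional null $\cP_0(\cM_F)$ if and only if it is valid for the unconditional null $\{Q:J(Q)\le C\}$. By the last assertion, even unlimited unlabeled data from the second population leave the boundary where it is.

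\begin{example}[Overlap and ratio bands]
Suppose the covariate ratio is assumed to lie between finite measurable functions $0\le r_-\le r_+$. Take $C=0$, and let $F$ be zero on the band and infinite off it. This $F$ is the supremum of zero and the functions
\begin{align*}
N\{r-r_+(x)\}\one\{r_+(x)\le N\},\qquad N\{r_-(x)-r\}\one\{r_+(x)\le N\},\qquad N\in\mathbb N.
\end{align*}
Hence $P$ is untestable if and only if $P^{(1)}\ll P^{(2)}$ and $r_-(X)\le r_{XY}(X,Y)\le r_+(X)$ almost surely.

For a concrete case, the alternative in Scenario~1 of \citet{lee2024} shifts $t_2$ noise by $0.5$. The conditional density ratio is then $[\{2+(z-0.5)^2\}/(2+z^2)]^{3/2}$, where $z$ is the residual in the first group. Its extreme values are $t^{\pm3/2}$ with $t+1/t=17/8$, and both lie in $[1/1.7,1.7]$. That alternative is therefore untestable when the true $r_X$ is known only up to a factor of $1.7$ in either direction.
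\end{example}

\begin{example}[Moment bounds]
For $q>1$, the function $F(x,r)=r^q$ is the supremum of its tangents at rational points. Under the assumption that the $q$th moment of the covariate ratio is at most $C$, the untestable pairs are those with $P^{(1)}\ll P^{(2)}$ and $\mE_{P^{(2)}}(r_{XY}^q)\le C$. A bound with $q=4$ forms part of Assumption~2(b) of \citet{lee2024}. If the conditional laws are $N(m_j(x),\sigma^2)$ and $\Delta=m_1-m_2$, the condition for $q=4$ becomes
\begin{align*}
\mE_{P^{(2)}}\big[r_X(X)^4\exp\{6\Delta(X)^2/\sigma^2\}\big]\le C.
\end{align*}
\end{example}

\begin{example}[A ratio estimate of given accuracy]
Let $\widehat r\ge0$ be a fixed function, and suppose the covariate ratio is assumed to be within $\eta$ of $\widehat r$ in $L^2(M^{(2)})$. Take $C=\eta^2$ and $F(x,r)=\{r-\widehat r(x)\}^2$. This is the supremum of $[2t\{r-\widehat r(x)\}-t^2]\one\{\widehat r(x)\le N\}$ over rational $t$ and $N\in\mathbb N$. Conditioning on $X$ shows that a pair with $P^{(1)}\ll P^{(2)}$ is untestable if and only if
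\begin{align*}
\mE_{P^{(2)}}\big[r_X(X)^2\,\chi^2\big(P^{(1)}_{Y|X}\,\big\|\,P^{(2)}_{Y|X}\big)\big]\le\eta^2-\mE_{P^{(2)}}\big[\{r_X(X)-\widehat r(X)\}^2\big].
\end{align*}
The detection threshold is thus the gap between the assumed and the actual mean squared error.
\end{example}

\subsection{Constraints on the Law of the Ratio}

Convexity can be dropped when the assumption concerns only the size of the covariate shift. Let $\rho_P$ be the law of $e_P$ under $\bar P$, and define $\rho_M$ in the same way. These are distributions on $[0,1]$ with mean $1/2$. Since the density ratio equals $e_M/(1-e_M)$, specifying $\rho_M$ amounts to specifying the law of the ratio. For any nonempty set $\cR$ of distributions on $[0,1]$ with mean $1/2$, let
\begin{align*}
\cM_\cR=\{M:\rho_M\in\cR\}.
\end{align*}
We write $\rho\le_{\mathrm{cx}}\rho'$ if $\int f\,d\rho\le\int f\,d\rho'$ for every continuous convex $f$.

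\begin{theorem}\label{thm:law}
If $\bar P_X$ is atomless, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $P\in\cU(\cM_\cR)$.
\item $\inf_{M\in\cM_\cR}\delta_0(M,P)=0$.
\item $\rho_P\le_{\mathrm{cx}}\rho$ for some $\rho$ in the weak closure of $\cR$.
\end{enumerate}
\end{theorem}

Suppose, for instance, that the single number $\int e_{P_X}^2\,d\bar P_X$ is known. Then (c) forces $\mE_{\bar P}(e_P^2)\le\mE_{\bar P}(e_{P_X}^2)$, so $e_P=e_{P_X}$ and $P$ is null. This one number therefore makes every alternative consistent with it testable, although it does not reveal where the ratio is large.

\section{Power beyond the Boundary}\label{sec:power}

\subsection{Finite-Sample Bounds}

We now turn to the power attainable outside the untestable set. Let $\mu$ and $\nu$ be $\sigma$-finite measures on $\cX$ and $\cY$, with $\mu$ atomless. Let $\cP^{\mathsf{ac}}$ be the class of pairs dominated by $\mu\otimes\nu$. Suppose the null class $\cP_0(\cM_F)\cap\cP^{\mathsf{ac}}$ is nonempty, and let $\beta_\alpha(P)$ be the supremum of $\mE_P(\phi)$ over the tests of level $\alpha$ for this class. With $\mathrm H^2(P',Q')=1-\int\sqrt{dP'\,dQ'}$, define
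\begin{align*}
\cJ=\{Q\in\cP^{\mathsf{ac}}:J(Q)\le C\},\qquad
\cH=\inf_{Q\in\cJ}\sum_{j=1}^2n_j\,\mathrm H^2(P^{(j)},Q^{(j)}).
\end{align*}

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{ass:F}, for all $P\in\cP^{\mathsf{ac}}$, $n_1,n_2\in\mathbb N$ and $\alpha\in(0,1)$,
\begin{align*}
1-\alpha^{-1}\exp(-2\cH)\ \le\ \beta_\alpha(P)\ \le\ \alpha+\sqrt{2\cH}.
\end{align*}
\end{theorem}

For equal sample sizes, $\cH=n_1d^2$ where $d$ does not depend on $n_1$. If $d>0$, the smallest $n_1$ at which a valid test has power $\pi\in(\alpha,1)$ lies between
\begin{align*}
\frac{(\pi-\alpha)^2}{2d^2}\qquad\text{and}\qquad 1+\frac1{2d^2}\log\frac1{\alpha(1-\pi)}.
\end{align*}
The constants do not depend on the alternative, the constraint or the dimension.

\subsection{An Optimal Histogram Test}

The test behind Theorem~\ref{thm:finite} is tailored to $P$. On the exponential scale, this tailoring is unnecessary. Let $(\Pi_h')$ be refining finite partitions that generate the $\sigma$-field of $\cY$, and let $\Sigma_h$ be the product of $\Pi_h$ and $\Pi_h'$. Choose $h_n\to\infty$ so slowly that $N_n=|\Sigma_{h_n}|$ satisfies $N_n\log n=o(n)$. Write $\KL_n$ for the Kullback--Leibler divergence between cell probabilities on $\Sigma_{h_n}$, and $\widehat P^{(j)}$ for the empirical distributions. Define
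\begin{align*}
\phi_n^\star=\one\Big\{\inf_{Q\in\cP_0(\cM)}\sum_{j=1}^2n_j\KL_n\big(\widehat P^{(j)}\,\big\|\,Q^{(j)}\big)>t_n\Big\},\qquad t_n=2N_n\log(n+1)+\log\frac1\alpha.
\end{align*}

\begin{theorem}\label{thm:exponent}
For every $\alpha\in(0,1)$, the test $\phi_n^\star$ has level $\alpha$ over $\cP_0(\cM)$ at all sample sizes. Suppose either that $\cM$ is uniformly integrable, or that $\cM=\cM_\cR$ and $\bar P_X$ is atomless. If $n_1/n\to\lambda\in(0,1)$, then
\begin{align*}
\lim_{n\to\infty}-\frac1n\log\mE_P(1-\phi_n^\star)=I(P):=\inf_{S\in\cU(\cM)}\big\{\lambda\KL(S^{(1)}\|P^{(1)})+(1-\lambda)\KL(S^{(2)}\|P^{(2)})\big\}.
\end{align*}
Every sequence of level $\alpha$ tests satisfies $\limsup_n-n^{-1}\log\mE_P(1-\phi_n)\le I(P)$. Moreover, $I(P)>0$ if and only if $P\notin\cU(\cM)$.
\end{theorem}

The second case includes strict overlap and moment bounds, with no further restriction on the null covariate distributions.

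\section{Conclusion}

We have extended the hardness theorem for conditional two-sample testing to an exact description of the untestable alternatives under any assumption on the covariate distributions. For convex constraints on the density ratio, any slack in the constraint conceals a conditional difference of the same size. The distance to the resulting untestable set determines how many observations are needed.

Two questions remain. The theory does not cover assumptions on how the conditional law of $Y$ varies with $x$, such as smoothness of a regression function. In addition, we make no claim that the infimum in $\phi_n^\star$ can be computed efficiently for a general class $\cM$. A practical test with the same guarantee would be of interest.

\begin{thebibliography}{99}
\small
\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
Angelopoulos, A.~N., Barber, R.~F., and Bates, S. (2024). Theoretical foundations of conformal prediction. arXiv:2411.11824.

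\bibitem[Berrett et~al.(2020)]{berrett2020}
Berrett, T.~B., Wang, Y., Barber, R.~F., and Samworth, R.~J. (2020). The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B}, 82:175--197.

\bibitem[Birg\'e(1984)]{birge1984}
Birg\'e, L. (1984). Sur un th\'eor\`eme de minimax et son application aux tests. \emph{Probab. Math. Statist.}, 3:259--282.

\bibitem[Blackwell(1953)]{blackwell1953}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272.

\bibitem[Boeken et~al.(2026)]{boeken2026}
Boeken, P., Skapinakis, E., Genin, K., and Mooij, J.~M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

\bibitem[Cand\`es et~al.(2018)]{candes2018}
Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80:551--577.

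\bibitem[Cornfield et~al.(1959)]{cornfield1959}
Cornfield, J., Haenszel, W., Hammond, E.~C., Lilienfeld, A.~M., Shimkin, M.~B., and Wynder, E.~L. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. \emph{J. Natl. Cancer Inst.}, 22:173--203.

\bibitem[D'Amour et~al.(2021)]{damour2021}
D'Amour, A., Ding, P., Feller, A., Lei, L., and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics}, 221:644--654.

\bibitem[Dembo and Zeitouni(1998)]{dembo1998}
Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition.

\bibitem[Dvoretzky et~al.(1951)]{dww1951}
Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1:59--74.

\bibitem[Hoeffding(1965)]{hoeffding1965}
Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36:369--401.

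\bibitem[Hu and Lei(2024)]{hu2024}
Hu, X. and Lei, J. (2024). A two-sample conditional distribution test using conformal prediction and weighted rank sum. \emph{J. Amer. Statist. Assoc.}, 119:1136--1154.

\bibitem[Kim et~al.(2022)]{kim2022}
Kim, I., Neykov, M., Balakrishnan, S., and Wasserman, L. (2022). Local permutation tests for conditional independence. \emph{Ann. Statist.}, 50:3388--3414.

\bibitem[Kraft(1955)]{kraft1955}
Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. \emph{Univ. California Publ. Statist.}, 2:125--141.

\bibitem[Larsson et~al.(2026)]{larsson2026}
Larsson, M., Ramdas, A., and Ruf, J. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

\bibitem[Le~Cam(1964)]{lecam1964}
Le~Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.}, 35:1419--1455.

\bibitem[Le~Cam(1986)]{lecam1986}
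Le~Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem[Le~Cam and Schwartz(1960)]{lecam1960}
Le~Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.}, 31:140--150.

\bibitem[Lee et~al.(2024)]{lee2024}
Lee, S., Cha, S., and Kim, I. (2024). General frameworks for conditional two-sample testing. arXiv:2410.16636.

\bibitem[Neykov et~al.(2021)]{neykov2021}
Neykov, M., Balakrishnan, S., and Wasserman, L. (2021). Minimax optimal conditional independence testing. \emph{Ann. Statist.}, 49:2151--2177.

\bibitem[Shah and Peters(2020)]{shah2020}
Shah, R.~D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48:1514--1538.

\bibitem[Sion(1958)]{sion1958}
Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176.

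\bibitem[Strassen(1965)]{strassen1965}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439.

\bibitem[Sutherland(2026)]{sutherland2026}
Sutherland, D.~J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

\bibitem[Tusn\'ady(1977)]{tusnady1977}
Tusn\'ady, G. (1977). On asymptotically optimal tests. \emph{Ann. Statist.}, 5:385--393.
\end{thebibliography}

\newpage
\appendix

\mypara{Overview}
Appendix~\ref{app:proofs} proves the results in the order in which they were stated. Appendix~\ref{app:lemmas} contains two lemmas used along the way.

\mypara{Notation}
We write $[k]=\{1,\ldots,k\}$. For each $f\in\cC$, fix a representation \eqref{eq:f}. Given a measurable $\ell:\cV\to[k]$, put
\begin{align*}
\Lambda_P(A,f,\ell)=\frac12\int_{A\times\cY}a_{\ell(v)}\,dP^{(1)}(v)+\frac12\int_{A\times\cY}b_{\ell(v)}\,dP^{(2)}(v).
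\end{align*}
Since $P^{(1)}=2e_P\bar P$, $P^{(2)}=2(1-e_P)\bar P$ and $e_{M\otimes K}=e_M$, we have
\begin{align}\label{eq:var}
D_P(A,f)=\max_\ell\Lambda_P(A,f,\ell),\qquad D_{M\otimes K}(A,f)=D_M(A,f).
\end{align}
The functions in $\cC$ are bounded by one and $2$-Lipschitz. Hence, for every $\varepsilon>0$, there is a finite $\varepsilon$-net $\cC_\varepsilon\subset\cC$ in the supremum norm, and
\begin{align}\label{eq:net}
\delta_h(M,P)\le2\varepsilon+\sum_{A\in\Pi_h}\max_{f\in\cC_\varepsilon}\{D_P(A,f)-D_M(A,f)\}.
\end{align}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We first construct a test when (b) fails. We then show that (b), and also (c) under uniform integrability, imply an auxiliary condition from which (a) follows. Since (b) clearly implies (c), this proves all the equivalences.

\mypara{(i) A test when (b) fails}
There are $h,m,\varepsilon$ and $B$ such that every $M\in\cM$ satisfies $\delta_h(M,P)>\varepsilon$ or $M^{[m]}(B)>P_X^{[m]}(B)+\varepsilon$. In the first case, \eqref{eq:net} gives $A\in\Pi_h$ and $f\in\cC_{\varepsilon/4}$ with
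\begin{align*}
D_M(A,f)<D_P(A,f)-\eta,\qquad\eta:=\varepsilon/(2|\Pi_h|).
\end{align*}
For each $(A,f)\in\Pi_h\times\cC_{\varepsilon/4}$, choose $\ell$ attaining the maximum for $P$ in \eqref{eq:var}. Let $T_{A,f}=\Lambda_{\widehat P}(A,f,\ell)$, where $\widehat P$ is the pair of empirical distributions. Its mean is $D_P(A,f)$ under $P$ and at most $D_M(A,f)$ under $M\otimes K$.

For $n_{\min}\ge m$, form $\lfloor n_{\min}/m\rfloor$ disjoint blocks, each with $m$ covariates from each sample. Let $\widehat p$ be the fraction of blocks that fall in $B$. Reject if and only if
\begin{align*}
\widehat p\le P_X^{[m]}(B)+\varepsilon/2\qquad\text{and}\qquad T_{A,f}\ge D_P(A,f)-\eta/2\quad\text{for all }(A,f).
\end{align*}
Under $P$, and under every null pair, an error requires one of these finitely many statistics to deviate from its mean by at least $\eta/2$. Hoeffding's inequality and a union bound give \eqref{eq:exp}, with $c_1$ enlarged to cover $n_{\min}<m$. In particular, (a) fails.

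\mypara{(ii) An auxiliary condition}
Consider the following statement.
\begin{itemize}
\item[$(*)$] There is a probability measure $\mu$ on $\cX$ with the following property. For all $m$ and $\varepsilon>0$ there is $\gamma>0$ such that, for every $h$ and every $B$ with $\mu^{\otimes2m}(B)\le\gamma$, some $M\in\cM$ satisfies $\delta_h(M,P)\le\varepsilon$ and $M^{[m]}(B)\le\varepsilon$.
\end{itemize}
Since $P_X^{[m]}\le4^m\bar P_X^{\otimes2m}$, statement (b) implies $(*)$ with $\mu=\bar P_X$ and $\gamma=4^{-m}\varepsilon/2$.

Suppose instead that $\cM$ is uniformly integrable with respect to $\mu$. Then $\tau(c)=\sup_{M,j}M^{(j)}\{dM^{(j)}/d\mu>c\}$ tends to zero as $c\to\infty$, and every $M\in\cM$ satisfies
\begin{align*}
M^{[m]}(B)\le c^{2m}\mu^{\otimes2m}(B)+2m\tau(c).
\end{align*}
Choosing first $c$ and then $\gamma$ shows that (c) implies $(*)$.

For the rest of the proof, assume $(*)$ and fix a test $\phi$. A test may ignore observations, so we can take $n_1=n_2=m$. Let $s$ be the supremum of $\mE_Q(\phi)$ over the null class.

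\mypara{(iii) Reduction to a finite response}
Fix $k\in\mathbb N$, and let $L=\ell(X,Y)$ with $\ell=\max\{1,\lceil ke_P\rceil\}$. Let $G(x,l,\cdot)$ be a regular conditional distribution of $Y$ given $(X,L)=(x,l)$ under $\bar P$, defined for every $(x,l)$. Let $S^{(j)}$ be the law of $(X,L)$ under $P^{(j)}$, and put $\tilde e=\mE_{\bar P}(e_P\mid X,L)$. The label confines $e_P$ to an interval of length $1/k$, so $|\tilde e-e_P|\le1/k$ almost surely.

Draw $(X,L)$ from $S^{(j)}$ and then $Y$ from $G(X,L,\cdot)$. The resulting law of $(X,Y)$ has $\bar P$-density $2\tilde e$ for $j=1$ and $2(1-\tilde e)$ for $j=2$. It is therefore within $1/k$ of $P^{(j)}$ in TV. Let $\psi:(\cX\times[k])^{2m}\to[0,1]$ be the average of $\phi$ over independent responses drawn from $G$. Then
\begin{align}\label{eq:label}
\mE_P(\phi)\le\mE_S(\psi)+2m/k.
\end{align}
On the other hand, for $M\in\cM$ and any kernel $w=(w_l)_{l\in[k]}$ from $\cX$ to $[k]$,
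\begin{align}\label{eq:null}
\mE_{M\otimes w}(\psi)=\mE_{M\otimes K}(\phi)\le s,\qquad\text{where }K(x,\cdot)=\sum_lw_l(x)G(x,l,\cdot).
\end{align}

\mypara{(iv) Reduction to finitely many cells}
Fix $\varepsilon>0$ and take $\gamma$ from $(*)$. The products of cells of $\Pi_h$ form refining partitions that generate the $\sigma$-field of $\cX^{2m}$. For each of the finitely many label vectors $\mathbf l$, apply the martingale convergence theorem to $\psi(\cdot,\mathbf l)$ under the measure $(\mu^{\otimes2m}+P_X^{[m]})/2$. This gives an $h$ and a $[0,1]$-valued function $\psi'$, depending on the covariates only through their cells in $\Pi_h$, such that
\begin{align}\label{eq:B}
B=\Big\{\mathbf x:\max_{\mathbf l}|\psi(\mathbf x,\mathbf l)-\psi'(\mathbf x,\mathbf l)|>\varepsilon\Big\}
\end{align}
satisfies $\mu^{\otimes2m}(B)\le\gamma$ and $P_X^{[m]}(B)\le\varepsilon$.

\mypara{(v) Construction of the null pair}
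By $(*)$, some $M\in\cM$ has $\delta_h(M,P)\le\varepsilon$ and $M^{[m]}(B)\le\varepsilon$. Let $w$ be the kernel given by Lemma~\ref{lem:random}. For $j=1,2$, consider the TV distance between the laws of (cell, label) under $S^{(j)}$ and under $M^{(j)}\otimes w$. These two distances sum to at most $\varepsilon$. By subadditivity of TV over products,
\begin{align*}
\mE_S(\psi)\le\mE_S(\psi')+2\varepsilon\le\mE_{M\otimes w}(\psi')+(m+2)\varepsilon\le\mE_{M\otimes w}(\psi)+(m+4)\varepsilon.
\end{align*}
Together with \eqref{eq:label} and \eqref{eq:null}, this yields $\mE_P(\phi)\le s+(m+4)\varepsilon+2m/k$. Letting $\varepsilon\to0$ and then $k\to\infty$ proves (a).

Finally, suppose $\bar P$ has density $p$ with respect to $\bar P_X\otimes\nu$. We may take $G(x,l,dy)$ proportional to $\one\{\ell(x,y)=l\}\,p(x,y)\,\nu(dy)$ whenever this measure has finite positive mass. Otherwise we take it to be a fixed distribution dominated by $\nu$. Every kernel $K$ in \eqref{eq:null} is then dominated by $\nu$, so the argument applies with $s$ computed over these kernels only. Since (a) implies (b) and hence $(*)$, the last assertion follows.
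\end{proof}

\subsection{Proof of Corollary~\ref{cor:sine}}

\begin{proof}
Let $p_j=dP_X^{(j)}/d\bar P_X\le2$, $E_k=\{x:\sin(kx_1)>0\}$ and $g_k(x)=\exp\{k\sin(kx_1)\}$. Put
\begin{align*}
s_k=\frac{g_k}{1+g_k},\qquad u_k=2p_1\one_{E_k}+2p_2\one_{E_k^c}.
\end{align*}
We use the Riemann--Lebesgue lemma for periodic functions: if $q$ is bounded, measurable and periodic with mean $\bar q$, then $\int q(kx_1)g(x)\,dx\to\bar q\int g(x)\,dx$ for every integrable $g$. It gives $P_X^{(j)}(A\cap E_k)\to P_X^{(j)}(A)/2$ for every measurable $A$. It also gives $\bar P_X\{|\sin(kx_1)|\le t\}\to(2/\pi)\arcsin t$ for $t\in(0,1)$, and therefore $\int|s_k-\one_{E_k}|\,d\bar P_X\to0$. It follows that
\begin{align*}
\int_As_ku_k\,d\bar P_X\to P_X^{(1)}(A),\qquad\int_A(1-s_k)u_k\,d\bar P_X\to P_X^{(2)}(A).
\end{align*}

For large $k$, let $M_k^{(1)}$ and $M_k^{(2)}$ be the normalizations of $s_ku_k\bar P_X$ and $(1-s_k)u_k\bar P_X$. Then $M_k\in\cM$. The normalizing constants tend to one, so the densities with respect to $\bar P_X$ are eventually at most $8$. Moreover, $\int\min(e_{M_k},1-e_{M_k})\,d\bar M_k\to0$.

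Every $f\in\cC$ satisfies $0\le uf(1)+(1-u)f(0)-f(u)\le4\min(u,1-u)$. Hence, uniformly in $f$,
\begin{align*}
D_{M_k}(A,f)\to\tfrac12f(1)P_X^{(1)}(A)+\tfrac12f(0)P_X^{(2)}(A)\ge D_P(A,f).
\end{align*}
Thus $\delta_h(M_k,P)\to0$ for each $h$. Theorem~\ref{thm:main}(c), applied to the uniformly integrable subclass $\{M_k\}$, completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:shape}}

\begin{proof}
By the last assertion of Theorem~\ref{thm:main}, it suffices to show that each $M\otimes K$ with $M\in\cM$ and $K(x,\cdot)\ll\nu$ is untestable against the stated class. The map $x\mapsto dK(x,\cdot)/d\nu$ is measurable into the separable space $L^1(\nu)$, so it can be approximated in $\bar M$-mean by density-valued maps with finite range. By the hypothesis on $\mathcal K$ and TV-closedness, we may therefore assume that $K(x,\cdot)=\sum_{l\le k}w_l(x)\kappa_l$, where $\kappa_l\in\mathcal K$ and $w$ is a kernel from $\cX$ to $[k]$.

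Fix a test $\phi$ with $n_1=n_2=m$, and let $\psi(\mathbf x,\mathbf l)$ be its average over independent $Y_i\sim\kappa_{l_i}$. Given $\varepsilon>0$, choose $h$ and $\psi'$ as in step (iv) above, so that the set \eqref{eq:B} has $M^{[m]}(B)\le\varepsilon$. Apply Lemma~\ref{lem:purify} to $\bar M$, $w$ and the functions
\begin{align*}
(x,l)\mapsto\one_A(x)\,\one\{l=l'\}\,\frac{dM^{(j)}}{d\bar M}(x),\qquad A\in\Pi_h,\quad l'\in[k],\quad j=1,2.
\end{align*}
We obtain $\ell:\cX\to[k]$ such that, in both groups, the law of (cell, label) is unchanged when the random label is replaced by $\ell(X)$. This replacement preserves the mean of $\psi'$, so it changes the mean of $\psi$ by at most $4\varepsilon$. With $K'(x,\cdot)=\kappa_{\ell(x)}$, we conclude that $\mE_{M\otimes K}(\phi)\le\mE_{M\otimes K'}(\phi)+4\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
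We treat the two directions in turn.

\mypara{(i) Necessity}
We claim that every pair $Q$ satisfies
\begin{align}\label{eq:dual}
J(Q)=\sup_\iota\Big\{\int a_{\iota(x,y)}(x)\,dQ^{(1)}+\int b_{\iota(x,y)}(x)\,dQ^{(2)}\Big\},
\end{align}
where $\iota:\cV\to\mathbb N$ ranges over measurable maps with finite range. Indeed, the supremum over maps into $[N]$ equals $2\int\max_{i\le N}\{a_ie_Q+b_i(1-e_Q)\}\,d\bar Q$. The integrand is nonnegative. As $N\to\infty$, it increases to $(1-e_Q)F\{x,e_Q/(1-e_Q)\}$ on $\{e_Q<1\}$ and to infinity on $\{e_Q=1\}$. Monotone convergence gives \eqref{eq:dual}.

Every $Q\in\cP_0(\cM_F)$ has $J(Q)\le C$. If $J(P)>C$, then \eqref{eq:dual} provides a bounded statistic of $(V_1^{(1)},V_1^{(2)})$ whose mean exceeds $C$ under $P$ and is at most $C$ under every null pair. An increasing affine map turns this statistic into a test, so $P\notin\cU(\cM_F)$.

\mypara{(ii) Sufficiency}
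Suppose $J(P)\le C$. Expectations in this step are taken under $P^{(2)}$. Put
\begin{align*}
L=\min\{\lfloor kr_{XY}\rfloor,k^2\},\qquad r_k(X,L)=(1-k^{-1})\,\mE(r_{XY}\mid X,L)+k^{-1}r_X(X).
\end{align*}
Choose a finite nonnegative version of $r_k$ such that $r_k(x,l)>0$ if and only if $r_X(x)>0$. The pair $P_k=(r_kP^{(2)},P^{(2)})$ has covariate pair $P_X$. The conditional Jensen inequality gives $J(P_k)\le C$. Also,
\begin{align*}
\mE|r_k-r_{XY}|\le3/k+2\,\mE\big(r_{XY}\one\{r_{XY}\ge k\}\big)\to0.
\end{align*}
By TV-closedness, it is enough to prove that $P_k\in\cU(\cM')$ for fixed $k$.

By the de la Vall\'ee Poussin theorem, there is a measurable $\Psi\ge0$ with $\Psi(t)/t\to\infty$ as $t\to\infty$ and $\mE\Psi(r_k)<\infty$. The class
\begin{align*}
\cM''=\Big\{M\in\cM':\int\Psi\big(dM^{(1)}/dP_X^{(2)}\big)\,dP_X^{(2)}\le\mE\Psi(r_k)\Big\}
\end{align*}
is uniformly integrable. Fix $h$ and $\varepsilon>0$. Apply Lemma~\ref{lem:purify} to the atomless measure $P_X^{(2)}$, the conditional law of $L$ given $X$, and the following functions of $(x,l)$:
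\begin{align*}
r_k,\qquad F(x,r_k),\qquad\Psi(r_k),\qquad\one_A(x)\,\frac{1+r_k}2\,f\Big(\frac{r_k}{1+r_k}\Big)\quad(A\in\Pi_h,\ f\in\cC_\varepsilon).
\end{align*}
Let $\ell$ be the resulting map, and set $r(x)=r_k(x,\ell(x))$ and $M=(rP_X^{(2)},P_X^{(2)})$. The first three identities, together with $\{r>0\}=\{r_X>0\}$, show that $M\in\cM''$. The remaining identities say that $D_M(A,f)=D_{P_k}(A,f)$ for $A\in\Pi_h$ and $f\in\cC_\varepsilon$. By \eqref{eq:net}, $\delta_h(M,P_k)\le2\varepsilon$. Theorem~\ref{thm:main}(c) now gives $P_k\in\cU(\cM'')\subseteq\cU(\cM')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b). Under (b), choose $M_i\in\cM_\cR$ with $\delta_0(M_i,P)\to0$. Along a subsequence, $\rho_{M_i}$ converges weakly to some $\rho$, and then $\int f\,d\rho_P\le\int f\,d\rho$ for all $f\in\cC$. Positive multiples of functions in $\cC$ are uniformly dense among continuous convex functions on $[0,1]$, so (c) holds.

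Now assume (c). The theorem of \citet{strassen1965} states that two laws on $[0,1]$ in convex order are the marginals of a two-step martingale. We can therefore construct $(X,Y)\sim\bar P$ and $U\sim\rho$ with $\mE(U\mid X,Y)=e_P(X,Y)$. Weak convergence on $[0,1]$ is equivalent to convergence in the $1$-Wasserstein distance. Given $\varepsilon>0$, we may thus enlarge the probability space to carry a variable $U'$ whose law lies in $\cR$ and which satisfies $\mE|U-U'|\le\varepsilon$.

Fix $h$. Since $\bar P_X$ is atomless, there is a measurable $e:\cX\to[0,1]$ such that, for each $A\in\Pi_h$ of positive mass, $e(X)$ and $U'$ have the same law given $X\in A$. In particular, $\int e\,d\bar P_X=1/2$. The covariate pair $M=(2e\bar P_X,\,2(1-e)\bar P_X)$ belongs to $\cM_\cR$. For $f\in\cC$, Jensen's inequality and the Lipschitz bound give
\begin{align*}
D_P(A,f)\le\mE\{f(U)\one_A(X)\}\le D_M(A,f)+2\,\mE\{|U-U'|\one_A(X)\}.
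\end{align*}
Hence $\delta_h(M,P)\le2\varepsilon$. All the pairs so constructed satisfy $M^{(j)}\le2\bar P_X$, so they form a uniformly integrable class. Theorem~\ref{thm:main}(c) yields (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
We prove the upper bound first.

\mypara{(i) Upper bound}
Let $Q\in\cJ$. Then $\bar Q_X$ is atomless and $\bar Q\ll\bar Q_X\otimes\nu$. By the last assertions of Theorems~\ref{thm:convex} and~\ref{thm:main}, $Q$ is untestable against $\cP_0(\cM_F)\cap\cP^{\mathsf{ac}}$. Every level $\alpha$ test therefore has $\mE_Q(\phi)\le\alpha$. Since $\mathrm{TV}\le\sqrt2\,\mathrm H$ and $\mathrm H^2$ is subadditive over products,
\begin{align*}
\mE_P(\phi)\le\alpha+\Big\{2\sum_jn_j\mathrm H^2(P^{(j)},Q^{(j)})\Big\}^{1/2}.
\end{align*}
Taking the infimum over $Q\in\cJ$ gives the bound.

\mypara{(ii) Lower bound}
The set $\cJ$ contains the null class, and it is convex by \eqref{eq:dual}. Fix $c>1$, and let $\mathcal G$ be the weak$^*$ compact convex set of $g=(g_1,g_2)\in L^\infty(\mu\otimes\nu)^2$ with $1/c\le g_j\le c$. Define
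\begin{align*}
R(g,Q)=\frac12\sum_j\frac{n_j}n\Big(\int g_j^{-1}\,dP^{(j)}+\int g_j\,dQ^{(j)}\Big).
\end{align*}
This function is affine and TV-continuous in $Q$. It is convex and weak$^*$ lower semicontinuous in $g$, because $\int g_j^{-1}\,dP^{(j)}=\sup_z\int(2z-z^2g_j)\,dP^{(j)}$ over bounded measurable $z$.

Let $p_j$ and $q_j$ be the densities of $P^{(j)}$ and $Q^{(j)}$, and let $g_j$ be $\sqrt{p_j/q_j}$ truncated to $[1/c,c]$, with $0/0=1$. Then $p_j/g_j+q_jg_j\le2\sqrt{p_jq_j}+(p_j+q_j)/c$. Under the compactness, convexity and semicontinuity just checked, the minimax theorem of \citet{sion1958} allows the minimum and the supremum to be exchanged. Thus
\begin{align*}
\min_{g\in\mathcal G}\sup_{Q\in\cJ}R(g,Q)=\sup_{Q\in\cJ}\min_{g\in\mathcal G}R(g,Q)\le1-\frac{\cH}n+\frac1c.
\end{align*}
For a minimizer $g$, put
\begin{align*}
u=\sum_j\frac{n_j}n\int g_j^{-1}\,dP^{(j)},\qquad v=\sup_{Q\in\cJ}\sum_j\frac{n_j}n\int g_j\,dQ^{(j)},\qquad W=\prod_{j=1}^2\prod_{i=1}^{n_j}g_j(V_i^{(j)}).
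\end{align*}
The arithmetic--geometric mean inequality gives $\sqrt{uv}\le1-\cH/n+1/c$. It also gives $\mE_P(W^{-1})\le u^n$, and $\mE_Q(W)\le v^n$ for every $Q\in\cJ$. By Markov's inequality, the test $\one\{W\ge v^n/\alpha\}$ has level $\alpha$ and type~II error at most $(uv)^n/\alpha$. Letting $c\to\infty$ and using $(1-\cH/n)^{2n}\le\exp(-2\cH)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}

\begin{proof}
Call a possible value of the two vectors of empirical cell frequencies a \emph{type}. There are at most $(n+1)^{2N_n}$ types. Under a pair $Q$, a type $T$ has probability at most $\exp\{-\sum_jn_j\KL_n(T^{(j)}\|Q^{(j)})\}$ \citep[Section~2.1]{dembo1998}. The size of $\phi_n^\star$ is therefore at most $(n+1)^{2N_n}\exp(-t_n)=\alpha$.

\mypara{(i) No test exceeds $I(P)$}
Let $S\in\cU(\cM)$, and suppose the weighted divergence $I_S$ in the definition of $I(P)$ is finite. Every level $\alpha$ test has $\mE_S(1-\phi_n)\ge1-\alpha$. Under $S$, the log likelihood ratio of the sample for $S$ against $P$, divided by $n$, converges in probability to $I_S$. A change of measure gives
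\begin{align*}
\mE_P(1-\phi_n)\ge\{1-\alpha-o(1)\}\exp\{-n(I_S+\varepsilon)\}
\end{align*}
for every $\varepsilon>0$. Taking the infimum over $S$ proves the bound for all tests.

\mypara{(ii) A limit of accepted types}
Let $I_n$ be the minimum of $\sum_j(n_j/n)\KL_n(T^{(j)}\|P^{(j)})$ over the types $T$ accepted by $\phi_n^\star$. Then
\begin{align*}
\mE_P(1-\phi_n^\star)\le(n+1)^{2N_n}\exp(-nI_n),
\end{align*}
so it remains to show that $I_*:=\liminf_nI_n\ge I(P)$. We may assume $I_*<\infty$ and pass to a subsequence along which $I_n\to I_*$.

Let $T_n$ be a minimizing type, and define
\begin{align*}
S_n^{(j)}=\sum_{E\in\Sigma_{h_n}:\,P^{(j)}(E)>0}T_n^{(j)}(E)\,P^{(j)}(\cdot\mid E).
\end{align*}
The divergences $\KL(S_n^{(j)}\|P^{(j)})=\KL_n(T_n^{(j)}\|P^{(j)})$ are bounded, so the densities $dS_n^{(j)}/dP^{(j)}$ are uniformly integrable. By the Dunford--Pettis theorem, they converge weakly in $L^1(P^{(j)})$ along a further subsequence. The limits define a pair $S$ with $S^{(j)}\ll P^{(j)}$. Lower semicontinuity of the divergence gives $I_S\le I_*$.

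\mypara{(iii) The limit is untestable}
Since $T_n$ is accepted, there is $Q_n=M_n\otimes K_n\in\cP_0(\cM)$ with $\sum_jn_j\KL_n(T_n^{(j)}\|Q_n^{(j)})\le t_n+1=o(n)$. By Pinsker's inequality, $Q_n^{(j)}(E)\to S^{(j)}(E)$ for every $E$ in the algebra $\mathcal A$ generated by the partitions $\Sigma_h$.

Fix $h$, $A\in\Pi_h$ and $f\in\cC$. If the level sets of $\ell$ belong to $\mathcal A$, then \eqref{eq:var} gives
\begin{align*}
\Lambda_S(A,f,\ell)=\lim_n\Lambda_{Q_n}(A,f,\ell)\le\liminf_nD_{M_n}(A,f).
\end{align*}
Because $\mathcal A$ generates the $\sigma$-field of $\cV$, every measurable $\ell$ agrees with such a map outside a set of arbitrarily small $\bar S$-measure. Hence $D_S(A,f)\le\liminf_nD_{M_n}(A,f)$. By \eqref{eq:net}, $\delta_h(M_n,S)\to0$ for every $h$.

If $\cM$ is uniformly integrable, Theorem~\ref{thm:main}(c) gives $S\in\cU(\cM)$. In the other case, $\bar S_X\ll\bar P_X$ is atomless, and Theorem~\ref{thm:law}(b) gives the same conclusion. Thus $I(P)\le I_S\le I_*$.

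Finally, $I(P)=0$ for $P\in\cU(\cM)$. Conversely, if $I(P)=0$, Pinsker's inequality places $P$ in the TV closure of $\cU(\cM)$, which is $\cU(\cM)$ itself.
\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}

The first lemma is a cellwise form of the randomization criterion of \citet{blackwell1953} and \citet{lecam1964}.

\begin{lemma}\label{lem:random}
Let $P$ be a pair, $M$ a covariate pair and $\ell:\cV\to[k]$ measurable. For every $h$, there is a kernel $w$ from $\cX$ to $[k]$ such that
\begin{align*}
\frac12\sum_{j=1}^2\sum_{A\in\Pi_h}\sum_{l=1}^k\Big|P^{(j)}\{X\in A,\ \ell(X,Y)=l\}-\int_Aw_l\,dM^{(j)}\Big|\le\delta_h(M,P).
\end{align*}
\end{lemma}

\begin{proof}
Fix $A\in\Pi_h$. Let $z^0\in\mathbb R^{2k}$ have entries $\frac12P^{(j)}\{X\in A,\ \ell(X,Y)=l\}$. Let $Z$ be the set of vectors with entries $\frac12\int_Aw_l\,dM^{(j)}$, as $w$ ranges over all kernels. The kernels form a weak$^*$ compact convex subset of $L^\infty(\bar M)^k$, so $Z$ is compact and convex. By the finite-dimensional minimax theorem,
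\begin{align*}
\min_{z\in Z}\|z^0-z\|_1=\max_{(a,b)\in[-1,1]^{2k}}\Big\{\langle(a,b),z^0\rangle-\max_{z\in Z}\langle(a,b),z\rangle\Big\}.
\end{align*}
Let $f\in\cC$ be defined by $(a,b)$ as in \eqref{eq:f}. The first term in braces equals $\int_{A\times\cY}\{a_\ell e_P+b_\ell(1-e_P)\}\,d\bar P$, which is at most $D_P(A,f)$. The second equals
\begin{align*}
\max_w\int_A\sum_lw_l\{a_le_M+b_l(1-e_M)\}\,d\bar M=D_M(A,f).
\end{align*}
Choosing a minimizing kernel on each cell and summing over the cells proves the claim.
\end{proof}

The second lemma rests on the following theorem of \citet{dww1951}. Let $\mu_1,\ldots,\mu_q$ be finite atomless measures, and let $w_1,\ldots,w_k$ be nonnegative measurable functions that sum to one. Then there is a measurable partition $E_1,\ldots,E_k$ with $\mu_i(E_l)=\int w_l\,d\mu_i$ for all $i$ and $l$.

\begin{lemma}\label{lem:purify}
Let $\mu$ be an atomless probability measure on $\cX$, and let $w$ be a kernel from $\cX$ to a finite set $\mathcal L$. Let $g_1,\ldots,g_q$ be $(\mu\otimes w)$-integrable functions on $\cX\times\mathcal L$. Then there is a measurable $\ell:\cX\to\mathcal L$ such that
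\begin{align*}
\int g_i(x,\ell(x))\,d\mu(x)=\int g_i\,d(\mu\otimes w),\qquad i=1,\ldots,q.
\end{align*}
\end{lemma}

\begin{proof}
Splitting each function into its positive and negative parts, we may assume $g_i\ge0$. Put $\mathcal L(x)=\{l:w_l(x)>0\}$. By integrability, $\max_{i\le q,\,l\in\mathcal L(x)}g_i(x,l)$ is finite for $\mu$-almost every $x$. Up to a null set, $\cX$ is therefore a countable disjoint union of measurable pieces on each of which $\mathcal L(x)$ is constant and this maximum is bounded.

On each piece, apply the quoted theorem to the weights $w_l$ and the finite atomless measures $g_i(x,l)\,\mu(dx)$, where $i\le q$ and $l$ ranges over the common value of $\mathcal L(x)$. Set $\ell=l$ on $E_l$. The required identities then hold on each piece, and summing over the pieces completes the proof.
\end{proof}

\end{document}
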